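\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,float}
\usepackage[a4paper]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\bfseries\centering}{\thesection.}{0.3em}{}
\newcommand{\J}{\mathcal{J}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}
\title{\textbf{A round-table proof of the Dietrich--List impossibility theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule{\linewidth}{0.4pt}

\noindent Imagine a finite group, with at least two members, that must settle the values of several interconnected variables. Assume that some assignment of values to three or more variables is inconsistent although all its proper parts are consistent. Dietrich and List have shown that no aggregation rule can then be universal, collectively rational, anonymous, pairwise neutral, issuewise independent, and reinforcement monotonic. How little does it take to prove this? I give a direct proof, in which the individuals sit at a round table and one profile of judgments is changed five times. The proof needs no lemma, does not distinguish even from odd groups, and never counts votes. It uses anonymity for just one rotation of the table, and so it proves more: anonymity can be weakened to invariance under any single permutation that moves every individual. The same weakening is possible in Dietrich and List's theorem on non-manipulable rules for linearly ordered values.

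\noindent\rule{\linewidth}{0.4pt}

\section{Introduction}

Five members of a committee must divide a budget of 100 among three projects, spending all of it. Each has a favourite project, and proposes to give 60 to that project and 20 to each of the others, as in Table 1. For every project, a majority proposes 20. A committee that follows these majorities fails to allocate its budget.

\begin{table}[H]
\caption{Five budget proposals}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Project $x$ & Project $y$ & Project $z$\\
\hline\hline
Members 1 and 3 & 60 & 20 & 20\\ \hline
Members 2 and 4 & 20 & 60 & 20\\ \hline
Member 5 & 20 & 20 & 60\\ \hline
Majority & 20 & 20 & 20\\ \hline
\end{tabular}
\end{table}

The main theorem of Dietrich and List \cite[Theorem 1]{DL2026} says that, in problems of this kind, every aggregation rule violates one of six natural desiderata. The established way to prove such a result has two stages. One first shows, in the manner of May \cite{May}, that the desiderata make the rule follow majorities. One then divides the group into subgroups whose sizes make the majorities conflict. With many-valued issues, the first stage needs additional care, since the outcome may be a compromise that nobody proposed and respect for unanimity is not assumed.

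This paper proves the theorem in full without the first stage and without considering the size of any subgroup. The proof rests on a different feature of Table 1. If the members sit at a round table in numerical order, then \emph{no two neighbours favour the same project}. Moving everyone along by one seat therefore carries the advocates of any project entirely onto seats held by others. This is all that is needed.

The argument has debts to three bodies of work. In judgment aggregation, the closest precursors of the theorem concern binary issues \cite{ListPettit,DLArrow,DLMajority,DHBinary,NP}; for many-valued issues, see \cite{DHNonbinary,KKL}. Profiles in which each individual departs from an inconsistent assignment on just one issue are a standard device in that literature, and also in universal algebra \cite{BakerPixley}. From voting theory come May's way of combining neutrality, anonymity, and monotonicity \cite{May}, and the idea of requiring symmetry under only some permutations \cite{Equitable}. From combinatorics comes the fact that three colours suffice to colour the cycles of a permutation without fixed points (see \cite{Katetov} for a general version). My contribution is to use such a colouring in place of majorities.

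Dietrich and List's own proof appears in an online supplement that I have been unable to consult, and I know of no other proof of their theorem. My comparisons are therefore with the established method just described. All proofs are given in the Appendix, and none relies on an outside result.

\section{The problem of inconsistency}

The model and desiderata are those of \cite{DL2026}. The group is $N=\{1,\dots,n\}$, where $n\geq2$. There is a finite non-empty set $X$ of \emph{issues} and a set $V$ of \emph{values}. An \emph{evaluation} is a function $J:X\to V$, and a non-empty set $\J$ specifies which evaluations are \emph{consistent}. Together, $X$, $V$, and $\J$ form an \emph{evaluation problem}.

A \emph{partial evaluation} $a:Y\to V$, with $Y\subseteq X$, is consistent if some member of $\J$ extends it. It is \emph{minimal inconsistent} if it is not consistent but its restrictions to proper subsets of $Y$ all are. The problem is \emph{non-simple} if there is such an $a$ with $|Y|\geq3$. In the budget example, $(20,20,20)$ is one.

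An \emph{aggregation rule} $F$ assigns an evaluation $F(J_1,\dots,J_n)$, the \emph{outcome}, to each \emph{profile} $\langle J_1,\dots,J_n\rangle$ in its domain. For $C\subseteq N$, say that $K$ \emph{supported by $C$ beats} $L$ if the outcome is $K$ when the members of $C$ submit $K$ and all others submit $L$. The six desiderata are as follows.

\head{Universality:} Individuals may submit any consistent evaluations. Formally, $F$ has domain $\J^n$.

\head{Collective rationality:} Outcomes are consistent. Formally, $F$ takes its values in $\J$.

\head{Anonymity:} It does not matter who submits what. Formally, reordering a profile leaves its outcome unchanged.

\head{Pairwise neutrality:} A subgroup that wins a two-sided contest also wins when the sides trade positions. Formally, for all $K,L\in\J$ and $C\subseteq N$, if $K$ supported by $C$ beats $L$, then $L$ supported by $C$ beats $K$.

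\head{Issuewise independence:} Each issue is settled on its own. Formally, if each individual gives an issue $x$ the same value in two profiles, then the two outcomes agree on $x$.

\head{Reinforcement monotonicity:} Endorsing the outcome does not disturb it. Formally, if one individual's evaluation is replaced by the outcome, and the new profile is in the domain, then the outcome stays the same.

\smallskip
By repeated use of the last desideratum, any set of individuals can switch to a consistent outcome without changing it.

\head{Theorem 1 (Dietrich and List):} If the evaluation problem is non-simple, then no aggregation rule meets all six desiderata.

\smallskip
Table 2 shows the whole argument in the case of the budget committee. Let $J_1,\dots,J_5$ be the proposals in Table 1. A consistent outcome must give some project an amount other than 20; suppose this project is $x$. Let $L=J_2$, which gives 20 to $x$, and let $K$ denote the outcome in row 1. Rows 2 and 5 contain the same profile but different outcomes, which is impossible.

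\begin{table}[H]
\caption{Five changes to one profile}
\centering
\begin{tabular}{|c|ccccc|c|l|}
\hline
Step & 1 & 2 & 3 & 4 & 5 & Outcome & Reason\\
\hline\hline
Start & $J_1$ & $J_2$ & $J_3$ & $J_4$ & $J_5$ & not 20 on $x$ & collective rationality\\ \hline
1 & $J_1$ & $L$ & $J_3$ & $L$ & $L$ & $K\neq L$ & issuewise independence\\ \hline
2 & $K$ & $L$ & $K$ & $L$ & $L$ & $K$ & reinforcement monotonicity\\ \hline
3 & $L$ & $K$ & $L$ & $K$ & $K$ & $L$ & pairwise neutrality\\ \hline
4 & $K$ & $L$ & $K$ & $L$ & $K$ & $L$ & anonymity (one rotation)\\ \hline
5 & $K$ & $L$ & $K$ & $L$ & $L$ & $L$ & reinforcement monotonicity\\ \hline
\end{tabular}
\end{table}

Steps 3 to 5 adapt May's argument, with a rotation where he compares numbers of votes. We never need to find out what $K$ is, or whether anyone proposed it. For this reason, many-valued issues cause no more work than binary ones.

\section{The problem of equal treatment}

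Could a group escape the impossibility by treating its members equally in a weaker sense than anonymity? For a permutation $\sigma$ of $N$, consider the following desideratum on rules with domain $\J^n$.

\head{$\sigma$-symmetry:} Reordering a profile by $\sigma$ has no effect. Formally, for every profile, $F(J_{\sigma(1)},\dots,J_{\sigma(n)})=F(J_1,\dots,J_n)$.

\head{Theorem 2:} Let the evaluation problem be non-simple, and let $\sigma$ be a permutation of $N$. A rule satisfying universality, collective rationality, $\sigma$-symmetry, pairwise neutrality, issuewise independence, and reinforcement monotonicity exists if and only if $\sigma$ has a fixed point.

\smallskip
The desiderata in Theorem 2 do not by themselves make a rule follow majorities, so the first stage of the established method is unavailable here. To see this, let nine individuals estimate one real variable. Divide them into the districts $\{1,4,7\}$, $\{2,5,8\}$, and $\{3,6,9\}$, and take the median of the three district medians. On this one-issue problem, the rule meets all the desiderata in Theorem 2, with $\sigma$ the rotation by one seat.\footnote{The rotation permutes the districts. A two-sided contest is won by the side that has two members in each of two districts, whatever the competing values. The outcome is $u$ exactly when two districts each contain two values at least $u$ and two districts each contain two values at most $u$; this remains true if someone switches to $u$. The other desiderata are immediate.} Yet the minority $\{1,2,4,5\}$ can impose any value it likes.

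Following Bartholdi et al.\ \cite{Equitable}, call a rule \emph{equitable} if, for all individuals $i$ and $j$, it is $\sigma$-symmetric for some $\sigma$ with $\sigma(i)=j$. All individuals then have equivalent roles, as they do under the district rule.

\head{Corollary:} Theorem 1 remains true if the rule is required only to be equitable instead of anonymous.

\smallskip
For binary issues, related impossibility results are already known with non-dictatorship conditions in place of anonymity \cite{DLArrow,NP}. Theorem 2 and its corollary hold for an arbitrary set of values.

\section{The problem of manipulation}

Now let $V$ be linearly ordered. Dietrich and List also consider the following desideratum.

\head{Non-manipulability:} Nobody can pull the outcome in the direction of their own view by misreporting it. Formally, at any profile $\langle J_1,\dots,J_n\rangle$ with outcome $J$, and for any individual $i$ and issue $x$, no change in $i$'s evaluation alone raises the collective value of $x$ if $J_i(x)>J(x)$, or lowers it if $J_i(x)<J(x)$.

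\head{Theorem 3:} Let the evaluation problem be non-simple, with $V$ linearly ordered, and let $\sigma$ be a permutation of $N$ without fixed points. Then every rule satisfying universality, collective rationality, $\sigma$-symmetry, and pairwise neutrality violates non-manipulability.

\smallskip
The case of anonymous rules is \cite[Theorem 3]{DL2026}. The deduction follows theirs: under universality, non-manipulability yields issuewise independence and reinforcement monotonicity \cite[Theorem 2]{DL2026} (see \cite{DLStrategy} for binary issues). The Appendix includes a proof of this implication.

\section{Concluding remarks}

The impossibility is usually illustrated by conflicting majorities, but its proof does not need them. Consistency forces the rule to side, on some issue, against everyone outside a subgroup that contains no two neighbours. Symmetry then gives the power of that subgroup to another subgroup disjoint from it, and the two cannot both prevail. The proof also shows where the number three in the definition of non-simplicity enters. Three issues are enough to give neighbours different issues at a round table of any size $n\geq2$.

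\section*{Appendix: Proofs}

\head{Proof of Theorem 1.} Suppose $F$ meets the six desiderata, and let $a:Y\to V$ be minimal inconsistent with $|Y|\geq3$. Seat $1,\dots,n$ in this order at a round table. Give each individual $i$ an issue $y_i\in Y$ so that neighbours get different issues: alternate between two issues along $1,\dots,n-1$, and give a third to $n$. By minimality, some $J_i\in\J$ agrees with $a$ on $Y\setminus\{y_i\}$.

Since $F(J_1,\dots,J_n)$ is consistent and $a$ is not, they differ on some $x\in Y$. The set $C=\{i:y_i=x\}$ contains no two neighbours, so $C\neq N$. All individuals outside $C$ give $x$ the value $a(x)$; let $L$ be the evaluation of one of them. By universality and collective rationality, each of the following profiles is in the domain of $F$.

\begin{enumerate}
\item Let everyone outside $C$ switch to $L$, and call the new outcome $K$. Nobody's value for $x$ has changed, so issuewise independence gives $K(x)\neq a(x)=L(x)$.
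\item Let everyone in $C$ switch to $K$. By reinforcement monotonicity, $K$ supported by $C$ beats $L$.
\item Let the two sides trade evaluations. By pairwise neutrality, $L$ supported by $C$ beats $K$.\footnote{The desideratum covers $C=\varnothing$, but nothing depends on this convention. If no $y_i$ equals $x$, the proof also works with $C=\{1\}$.}
\item Move every evaluation along by one seat. By anonymity, $L$ supported by $C+1$ beats $K$, where addition is modulo $n$.
\item As $C$ contains no two neighbours, $C+1\subseteq N\setminus C$. Let the rest of $N\setminus C$ switch to $L$. By reinforcement monotonicity, $L$ supported by $N\setminus C$ beats $K$.
\end{enumerate}
Steps 2 and 5 end at the same profile. Hence $K=L$, contradicting step 1. \hfill$\square$

\medskip
\head{Proof of Theorem 2.} If $\sigma(i)=i$, the dictatorship $F(J_1,\dots,J_n)=J_i$ meets all the listed desiderata. If $\sigma$ has no fixed point, seat each cycle of $\sigma$ at its own table, with $\sigma(i)$ in the seat after $i$. Each table has at least two seats, so issues can be handed out at each table as before. The preceding proof now applies, with $\sigma(C)$ in place of $C+1$ and $\sigma$-symmetry in place of anonymity. \hfill$\square$

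\medskip
\head{Proof of the Corollary.} The permutations $\sigma$ for which $F$ is $\sigma$-symmetric form a group $G$, which is transitive on $N$ if $F$ is equitable. Such a group has an element without fixed points, as Jordan \cite{Jordan} observed. Indeed, the $n\geq2$ stabilizers of individuals have $|G|/n$ elements each and all contain the identity, so they do not cover $G$. Apply Theorem 2 to that element. \hfill$\square$

\medskip
\head{Proof of Theorem 3.} Suppose $F$ meets the listed desiderata and is non-manipulable. Let one individual $i$ change from $J_i$ to $J_i'$, and let the outcomes before and after be $J$ and $J'$. If $J(x)<J'(x)$, then
\[
J_i(x)\leq J(x)<J'(x)\leq J_i'(x).
\]
For if the first inequality failed, $i$ could manipulate at the old profile by reporting $J_i'$, and if the last failed, $i$ could manipulate at the new profile by reporting $J_i$. If $J(x)>J'(x)$, the same chain holds with all inequalities reversed. Thus $J'(x)=J(x)$ whenever $J_i'(x)$ equals $J_i(x)$ or $J(x)$. The first case, applied to one individual after another, gives issuewise independence. The second, applied to every issue, gives reinforcement monotonicity. This contradicts Theorem 2. \hfill$\square$

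\end{document}
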